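\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The worst-case termination time of the Douglas-Rachford algorithm under Slater's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations the Douglas-Rachford algorithm can take to terminate exactly on an affine subspace $L\subseteq\R^n$ and a closed convex set $B$ whose interior meets $L$. Suppose $B$ contains a ball of radius $\rho$ whose center lies in $L$, within distance $\kappa\rho$ of the starting point. For $n\ge12$ and $\kappa\ge4$, the worst-case number of iterations is
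\[
\kappa\sqrt n+n\min\{n,\kappa^2\}
\]
up to factors polylogarithmic in $n\kappa$. The upper bound holds for every closed convex set, and the lower bound is attained by polyhedral cones. For self-dual cones the upper bound improves to $\kappa\sqrt n+n$, up to the same factors. In particular, if a linear subspace or its orthogonal complement contains a vector $x\ge\one$ of norm at most $\kappa$, then the algorithm for the non-negative orthant stops within $\tilde O(\kappa\sqrt n)$ iterations from every starting point. This bound is sharp up to logarithmic factors when $\kappa\ge5\sqrt n$. It proves the conjecture of Pe\~na, Vera, and Zuluaga that the termination time is governed by a condition measure.
\end{abstract}

{\small\noindent{\bf Keywords:} Douglas-Rachford algorithm; finite termination; condition measures; conic feasibility; worst-case complexity}

\section{Introduction.}

We study the {\em Douglas-Rachford} algorithm~\cite{DR,LM} for the problem
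\begin{equation}\label{eq.feas}
\text{find } x\in L\cap B,
\end{equation}
where $L\subseteq\R^n$ is an affine subspace and $B\subseteq\R^n$ is a closed convex set. The algorithm is the iteration
\begin{equation}\label{eq.F}
w_{k+1}=F(w_k),\qquad F(w):=w+\Pi_B(2\Pi_L(w)-w)-\Pi_L(w),
\end{equation}
where $\Pi$ denotes orthogonal projection. Its {\em termination time} $T$ is the first $k$ with $F(w_k)=w_k$, or $\infty$ if there is none. We assume the following quantitative form of Slater's condition, in which $\ball(x,\rho)$ is the closed Euclidean ball:
\begin{equation}\label{eq.slater}
\ball(\hat x,\rho)\subseteq B\quad\text{and}\quad\|w_0-\hat x\|\le\kappa\rho\qquad\text{for some }\hat x\in L,\ \rho>0.
\end{equation}
Our main result (Theorem~\ref{thm.main}) is that~\eqref{eq.slater} with $\kappa\ge2$ implies
\begin{equation}\label{eq.intro}
T=\tilde O\big(\kappa\sqrt n+n\min\{n,\kappa^2\}\big).
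\end{equation}
Here $\tilde O$ hides an absolute constant and a fixed power of $\log(n\kappa)$. Nothing else is assumed about $B$ or about the point where the algorithm stops. Up to the logarithmic factor, the bound cannot be improved for any $n\ge12$ and $\kappa\ge4$ (Theorems~\ref{thm.lower.orthant} and~\ref{thm.lower.cone}).

The study of finite termination goes back to Spingarn~\cite{Sp}, who proved it for his method of partial inverses on strictly feasible systems of linear inequalities. Bauschke, Dao, Noll, and Phan~\cite{BDNP} proved it for~\eqref{eq.feas} under Slater's condition in two cases: when $B$ is locally polyhedral, and for a hyperplane and an epigraph. Pe\~na, Vera, and Zuluaga~\cite[Thm.~5]{PVZ} gave a primal-dual version for a linear subspace and $\R^n_+$. These proofs are by contradiction and give no bound on $T$. In~\cite[Sec.~6]{PVZ} it is conjectured that, for a subspace and $\R^n_+$, the number of iterations until termination depends on a suitable condition measure.

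Explicit iteration counts are known for problems in the plane~\cite{BD,DDLR}. Finite convergence under a non-degeneracy condition is studied in~\cite{LFP}, and finite identification for related primal-dual methods in~\cite{DILY,LY,PDHG}. The identification bound of Lu and Yang~\cite{LY}, for instance, involves a measure of non-degeneracy of the limit point. Such a quantity cannot be bounded in terms of $\kappa$, since the limit may be arbitrarily close to the boundary of $B$, or on it. For the same reason a rate of convergence does not by itself bound $T$.

We prove the conjecture of~\cite{PVZ} in a sharp form. For self-dual cones, which include the non-negative orthant and the second-order and semidefinite cones, the second term in~\eqref{eq.intro} can be replaced by $n$ (Theorem~\ref{thm.selfdual}). Suppose then that a linear subspace $L$, or $L^\perp$, meets $\R^n_{++}$, and let
\begin{equation}\label{eq.kappaL}
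\kappa_L:=\min\{\|x\|:\ x\in L\cup L^\perp,\ x\ge\one\}.
\end{equation}
The algorithm for $L$ and $\R^n_+$ stops within $\tilde O(\kappa_L\sqrt n)$ iterations from every starting point (Corollary~\ref{cor.orthant}), and Theorem~\ref{thm.lower.orthant} gives a matching lower bound. These results describe the unmodified algorithm. If the aim is only to find a feasible point, rescaling methods such as~\cite{PS} have a better dependence on the condition measure.

Our proof starts from Spingarn's idea of pairing averages of normal vectors of $B$ with averages of points of $B$. We turn it into a counting argument. Suitable averages from well separated stretches of the orbit make almost obtuse angles with each other, in a metric determined by the speed of convergence. As in Rankin's bound~\cite{Ra}, there can be few such vectors. While the speed is moderate, only a few metrics are needed, and this gives the term $\kappa\sqrt n$. When convergence is very fast the metrics range over an unbounded family. We then apply the Erd\H os-Szekeres theorem~\cite{ES}, which produces the product $n\min\{n,\kappa^2\}$.

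Section~\ref{sec.prelim} contains the notation and some basic estimates. Section~\ref{sec.main} proves the upper bound for general convex sets, and Section~\ref{sec.cones} specializes and improves it for cones. Section~\ref{sec.lower} gives the lower bounds, and Section~\ref{sec.final} lists some remaining questions.

\section{Preliminaries.}\label{sec.prelim}

Logarithms are in base two unless a base is shown. The letter $C$ denotes absolute constants that may change from line to line. In this section and the next we assume~\eqref{eq.slater} with $\kappa\ge2$.

The operator $F$ is non-expansive and fixes every point of $L\cap B$. Under Slater's condition its iterates converge to a point of $L\cap B$; see~\cite[Lem.~1 and Thm.~1]{PVZ} and~\cite[Lem.~3.2]{BDNP}. {\em We translate this limit to the origin.} Then $L$ is a linear subspace, $0\in B$, and $\|\hat x\|\le\kappa\rho$. Let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$, and put
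\[
x_k:=Pw_k,\qquad u_k:=Qw_k,\qquad y_k:=\Pi_B(x_k-u_k),\qquad d_k:=y_k-x_k+u_k.
\]
Iteration~\eqref{eq.F} reads
\begin{equation}\label{eq.dyn}
x_{k+1}=x_k+Pd_k,\qquad u_{k+1}=Qd_k,\qquad y_k=x_{k+1}+u_{k+1}-u_k.
\end{equation}
The vector $d_k$ is an inward normal of $B$ at $y_k$, that is,
\begin{equation}\label{eq.normal}
\ip{d_k}{y-y_k}\ge0\qquad\text{for all }y\in B.
\end{equation}
We measure progress by the three non-increasing sequences
\[
a_k:=\|w_k\|,\qquad\sigma_k:=\sum_{j\ge k}\|d_j\|,\qquad\nu_k:=\sum_{j\ge k}\|u_j\|.
\]
Note that $\|y_k\|\le a_k\le2\kappa\rho$ and $\nu_{k+1}\le\sigma_k$.

\begin{lemma}\label{lem.decay}
The following hold for all $k\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $a_{k+1}\le\sigma_k\le2\kappa a_k$ and $a_{k+1}\le3\nu_k$.
\item $a_{k+l}\le a_k/2$ for $l\ge48\kappa$. In particular, $\sum_{j\ge k}a_j\le100\kappa a_k$.
\item $\sum_{j>k}a_j\le C(\log\kappa)\sigma_k$.
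\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq.slater}, \eqref{eq.normal}, and~\eqref{eq.dyn},
\begin{equation}\label{eq.basic}
\rho\|d_i\|\le\ip{d_i}{\hat x}-\ip{d_i}{y_i},\qquad
\ip{d_i}{y_i}=\ip{w_{i+1}-w_i}{w_{i+1}}\ge\tfrac12(a_{i+1}^2-a_i^2).
\end{equation}
Summing over $i\ge k$ gives $\rho\sigma_k\le-\ip{x_k}{\hat x}+a_k^2/2\le2\kappa\rho a_k$. Also $a_{k+1}\le\sigma_k$, because $w_{k+1}=Qd_k-\sum_{j>k}Pd_j$.

Next, \eqref{eq.normal} and~\eqref{eq.basic} give
\[
\tfrac12(a_{i+1}^2-a_i^2)\le\ip{d_i}{y_j}=\ip{x_{i+1}-x_i}{x_{j+1}}+\ip{u_{i+1}}{u_{j+1}-u_j}.
\]
Write $U_j:=\sum_{i\ge j}u_i$ and sum over $i>j$. Since $\|x_{j+1}\|^2=a_{j+1}^2-\|u_{j+1}\|^2$, the result is
\[
\tfrac12a_{j+1}^2\le\ip{U_{j+1}}{u_{j+1}}-\ip{U_{j+2}}{u_j}.
\]
Summing over $j\ge k$ yields
\begin{equation}\label{eq.energy}
\sum_{j>k}a_j^2\le2\sum_{j>k}\ip{u_j+u_{j+1}}{u_j}-2\ip{U_{k+2}}{u_k}\le6\nu_{k+1}\sup_{j\ge k}\|u_j\|.
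\end{equation}
The right-hand side is at most $6\nu_k^2$, which completes (i). It is also at most $6a_k\sigma_k\le12\kappa a_k^2$, which gives (ii).

For (iii), let $\alpha=2^{-t}\sigma_k$ with $t=0,1,\dots$. The indices $j>k$ with $\alpha/2<a_j\le\alpha$ form an interval. If it is nonempty and starts at $i$, then~\eqref{eq.energy} shows that the sum of $a_j$ over it is at most
\[
\alpha+12\sigma_i\le\min\{13\sigma_k,\,25\kappa\alpha\}.
\]
Summing over $t$ proves (iii).
\end{proof}

All of our counts rest on the following variant of the bound on pairwise obtuse vectors.

\begin{lemma}\label{lem.bessel}
Let $Z_1,\dots,Z_M$ be unit vectors in a Hilbert space. Suppose $\|\sum c_mZ_m\|^2\le3\sum c_m^2$ for all $c\ge0$, as is the case if $\ip{Z_m}{Z_{m'}}\le2/M$ for $m\ne m'$. Then $\sum_m\|\Pi_VZ_m\|^2\le6\dim V$ for every finite-dimensional subspace $V$.
\end{lemma}
\begin{proof}
Let $h$ be a unit vector and $c_m:=\max\{\ip{h}{Z_m},0\}$. Then $\sum c_m^2=\ip{h}{\sum c_mZ_m}\le(3\sum c_m^2)^{1/2}$, so $\sum c_m^2\le3$. Apply this to $\pm h$ for each $h$ in an orthonormal basis of $V$.
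\end{proof}

\section{Termination time of the Douglas-Rachford algorithm.}\label{sec.main}

\begin{theorem}\label{thm.main}
There is an absolute constant $C$ with the following property. If $L\subseteq\R^n$ is an affine subspace, $B\subseteq\R^n$ is a closed convex set, and~\eqref{eq.slater} holds with $\kappa\ge2$, then iteration~\eqref{eq.F} terminates at a point of $L\cap B$ and
\[
T\le C\big(\kappa\sqrt n+n\min\{n,\kappa^2\}\big)\log^C(n\kappa).
\]
\end{theorem}

The same bound holds if the two projections are applied in the opposite order, since the reflection in $L$ conjugates the two operators~\cite{BM}.

We first set up the proof. If $L=\R^n$ then $T\le1$, so assume $L^\perp\ne\{0\}$. By Lemma~\ref{lem.decay}(ii), we have $a_k\le\rho/2$ after $O(\kappa\log\kappa)$ iterations. We discard these iterations, which preserves~\eqref{eq.slater}. Let $e:=\hat x/(\kappa\rho)$, so that $e\in L$ and $\|e\|\le1$. The first inequality in~\eqref{eq.basic} now gives $\|d_k\|\le2\kappa\ip{e}{d_k}$. Hence every absolutely convergent combination $z=\sum c_kd_k$ with $c\ge0$ satisfies
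\begin{equation}\label{eq.cone}
\|z\|\le\sum c_k\|d_k\|\le2\kappa\ip{e}{z}\le2\kappa\|Pz\|.
\end{equation}
Fix the parameters
\[
N:=\lceil\max\{N_0,(n\kappa)^3\}\rceil,\qquad\ell:=\lceil\log N\rceil,\qquad W:=26\ell^3,\qquad R:=60W^2\ell.
\]
We write $X\lesssim Y$ if $X\le C\ell^CY$. The absolute constant $N_0$ is so large that each of the finitely many factors $C\ell^C$ arising below is at most $N^{1/4}$.

Let $T_0$ be the number of $k\in\{0,\dots,N-1\}$ with $\sigma_k>0$. Call an index $k<T_0$ {\em fast} if $\sigma_{k+2}\le N^{-16}\sigma_k$, and {\em slow} otherwise.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Proposition~\ref{prop.slow} below bounds the number of slow indices, and Proposition~\ref{prop.fast} bounds the number of even fast indices. At least half of the indices $k<T_0$ are even, so
\[
T_0\lesssim\kappa\sqrt n+n\min\{n,\kappa^2\}\le2N^{2/3}.
\]
In particular $T_0<N$. Thus $\sigma_{T_0}=0$, and $w_{T_0+1}=0$ by Lemma~\ref{lem.decay}(i). Finally, $\ell\le C\log(n\kappa)$.
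\end{proof}

Sections~\ref{sec.ladders} and~\ref{sec.peaks} prove counting lemmas for certain finite sequences of vectors. Sections~\ref{sec.slow} and~\ref{sec.fast} extract such sequences from the orbit.

\subsection{Ladders.}\label{sec.ladders}

A {\em ladder} is a finite sequence of vectors $(z_r)$, indexed by consecutive integers, such that $\|z_r\|<3\kappa\ip{e}{z_r}$ and $Qz_r\ne0$ for all $r$. We interlace its components and record the ratios of their norms:
\[
\zeta_{2r}:=Pz_r,\qquad\zeta_{2r+1}:=Qz_r,\qquad b_i:=\|\zeta_i\|,\qquad v_i:=\log_N(b_i/b_{i+1}).
\]
A ladder $(z_r)$ {\em precedes} a ladder $(z'_r)$ if
\begin{equation}\label{eq.precede}
\ip{z'_{r'}}{Qz_r+Pz_{r+1}}<N^{-12}\|Pz'_{r'}\|\,\|Pz_{r+1}\|
\end{equation}
for all $r,r'$ for which the terms are defined. A {\em chain} is a list of at most $N$ ladders, each of which precedes all later ones. When two ladders of a chain are compared, primes refer to the later one.

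In the applications, $z'_{r'}$ is a sum of normals and $-(Qz_r+Pz_{r+1})$ is essentially a sum of points of $B$. Inequality~\eqref{eq.precede} then comes from~\eqref{eq.normal}. The requirement $Qz_r\ne0$ is harmless. We only ever use finitely many vectors, so it can be arranged by a small perturbation in $L^\perp$. This preserves strict inequalities and does not change $Pz_r$. We do so without further mention.

\begin{lemma}\label{lem.pure}
Consider a chain of $M$ ladders, each with a marked index $i$ for which $v_{i-1}$ and $v_i$ are defined.
\begin{enumerate}[label=(\roman*)]
\item If the marked indices are even and $v'_{i'}\ge v_{i-1}+1$ for every pair, then $M\le C\min\{n,\kappa^2\}$.
\item If the marked indices are odd and $v'_{i'-1}\le v_i-1$ for every pair, then $M\le Cn$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i), apply~\eqref{eq.precede} to $\zeta'_{i'}+\zeta'_{i'+1}$ and $\zeta_{i-1}+\zeta_i$. In case (ii), apply it to $\zeta'_{i'-1}+\zeta'_{i'}$ and $\zeta_i+\zeta_{i+1}$. We get, respectively,
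\[
\frac{\ip{\zeta'_{i'}}{\zeta_i}}{b'_{i'}b_i}\le N^{-12}+N^{v_{i-1}-v'_{i'}}
\qquad\text{and}\qquad
\frac{\ip{\zeta'_{i'}}{\zeta_i}}{b'_{i'}b_i}\le2N^{v'_{i'-1}-v_i}.
\]
Both bounds are at most $2/N$. Now use Lemma~\ref{lem.bessel} with $V=\R^n$ and, in case (i), also with $V=\R e$.
\end{proof}

\subsection{Peaks.}\label{sec.peaks}

Lemma~\ref{lem.pure} applies when one of the two components dominates. To handle balanced components we use the following notion. A {\em peak of level} $\beta\in\R$ in a ladder is a triple of indices $i_-<i_0<i_+$ such that the numbers
\[
\hat b_i:=N^{\beta(i-i_0)}b_i/b_{i_0}
\]
satisfy, for all $i\in[i_-,i_+]$ with $|i-i_0|\le2W$,
\[
\hat b_i\le4,\qquad\text{and}\qquad\hat b_i\le N^{-12}\ \text{ if } i\in\{i_-,i_+\}.
\]
Let $\mathcal G$ be the set of integer multiples of $1/(W\ell)$ in $[-26,26]$. Note that $|\mathcal G|\lesssim1$.

\begin{lemma}\label{lem.exist}
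Suppose that a ladder has indices $i_-,i_+$ with
\[
i_+-i_-\ge2R-4,\qquad v_{i_-}\le\gamma+13,\qquad v_{i_+-1}\ge\gamma-13.
\]
Then it has a peak whose level lies in $\gamma+\mathcal G$.
\end{lemma}
\begin{proof}
We touch the graph of $\log_Nb_i$ from above by a parabola. Let
\[
\alpha:=\frac{26}{i_+-i_--1},\qquad\bar\imath:=\frac{i_-+i_+}2,\qquad\psi(i):=\log_Nb_i+\gamma i-\alpha(i-\bar\imath)^2.
\]
The hypotheses give $\psi(i_-)\le\psi(i_-+1)-13$ and $\psi(i_+)\le\psi(i_+-1)-13$. So $\psi$ attains its maximum over $[i_-,i_+]$ at an interior index $i_0$. For $\beta:=\gamma-2\alpha(i_0-\bar\imath)$ we have $|\beta-\gamma|\le26$ and
\[
\log_N\hat b_i=\psi(i)-\psi(i_0)+\alpha(i-i_0)^2.
\]
If $|i-i_0|\le2W$, the last term is at most $1/\ell$. Rounding $\beta$ to $\gamma+\mathcal G$ adds at most another $1/\ell$. The claim follows because $N^{2/\ell}\le4$.
\end{proof}

We next construct an averaging operator with non-negative coefficients that nearly commutes with the shift, in the sense that it makes differences small. For a finite sequence $X$ in a Hilbert space, let
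\[
(AX)_r:=\tfrac12(X_r+X_{r+1}),\qquad(\Delta X)_r:=\tfrac12(X_{r+1}-X_r).
\]
Put $\pi_t(r):=2^{-t}\binom tr$ and $\omega_J:=(1+\ell^{-2})^{J-W+1}$. For $Y=(Y_0,\dots,Y_{W-1})$, let $\Phi Y$ be the family
\[
(\Phi Y)_{J,r}:=\sqrt{\omega_J\,\pi_{W-1-J}(r)}\;(A^JY)_r,\qquad J,r\ge0,\quad J+r\le W-1.
\]
It has at most $W^2$ components, and we give it the $\ell^2$ norm.

\begin{lemma}\label{lem.avg}
For every $X=(X_0,\dots,X_W)$, the component $(W-1,0)$ of $\Phi AX$ is $\sum_r\pi_W(r)X_r$. Moreover,
\[
\|\Phi AX\|\le\sqrt W\max_r\|X_r\|,\qquad
\|\Phi\Delta X\|\le\ell^{-1}\|\Phi AX\|+N^{-12}\max_r\|X_r\|.
\]
\end{lemma}
\begin{proof}
The first assertion is immediate. Let $U_J:=\sum_r\pi_{W-J}(r)\|(A^JX)_r\|^2\le\max_r\|X_r\|^2$. Then $\|\Phi AX\|^2=\sum_{J<W}\omega_JU_{J+1}$, which gives the first bound. Pascal's rule and the parallelogram law show that
\[
U_J-U_{J+1}=\sum_r\pi_{W-1-J}(r)\|(A^J\Delta X)_r\|^2.
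\]
Summation by parts now gives
\[
\|\Phi\Delta X\|^2=\sum_{J<W}\omega_J(U_J-U_{J+1})\le\omega_0U_0+\ell^{-2}\|\Phi AX\|^2.
\]
Finally, $\omega_0\le2^{-24\ell}\le N^{-24}$.
\end{proof}

Given a peak, shift the indices of the ladder so that $i_0\in\{W,W+1\}$. This is compatible with parity because $W$ is even. Define
\[
\hat\zeta_i:=\begin{cases}N^{\beta(i-i_0)}\zeta_i/b_{i_0}&\text{if }i_-<i<i_+,\\0&\text{otherwise,}\end{cases}
\qquad f_r:=\hat\zeta_{2r},\quad g_r:=\hat\zeta_{2r+1}\quad(0\le r\le W).
\]
The peak is {\em sharp} if $i_0$ is odd and both $\hat b_{i_0-1}$ and $\hat b_{i_0+1}$ are at most $1/N$. It is {\em primal} if it is not sharp and $\|\Phi Af\|\ge\|\Phi Ag\|$. Every other peak is {\em dual}.

\begin{lemma}\label{lem.count}
Consider a chain of $M$ ladders, each with a marked peak.
\begin{enumerate}[label=(\roman*)]
\item If the peaks are primal and their levels are non-decreasing, then $M\lesssim\min\{n,\kappa^2\}$.
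\item If the peaks are dual and their levels are non-increasing, then $M\lesssim n$.
\item Suppose that the levels are equal and that, for some $\theta\ge1/N$, every ladder satisfies
\begin{equation}\label{eq.theta}
\ip{e}{z_r}>\theta\|Pz_r\|,\qquad\ip{e}{z_r}\ip{e}{z_{r+1}}>\theta^2\|Qz_r\|^2
\end{equation}
for all $r$ for which the terms are defined. Then $M\lesssim\theta^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A sharp peak has $v_{i_0-1}\le\beta-1$ and $v_{i_0}\ge\beta+1$. So in case (ii) there are at most $Cn$ sharp peaks, by Lemma~\ref{lem.pure}(ii). In case (iii), \eqref{eq.theta} gives an even index $i$ with $|i-i_0|\le1$ and
\begin{equation}\label{eq.near}
N^{\beta(i-i_0)}\ip{e}{\zeta_i}/b_{i_0}>\theta\ge1/N.
\end{equation}
Indeed, take $i=i_0$ if $i_0$ is even, and otherwise multiply the left-hand sides for $i=i_0\pm1$. Thus in case (iii) no peak is sharp, and $i\notin\{i_-,i_+\}$. We may therefore assume that no peak is sharp.

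\smallskip\noindent{\em Step 1: a common metric.}
Let $h_\beta:=N^{-\beta}\one_{[0,N^{2\beta}]}\in L^2(\R)$, so that $\ip{h_\beta}{h_{\beta'}}=N^{-|\beta-\beta'|}$. For each peak define
\[
X_r:=(f_r,\ g_r\otimes h_\beta)\ \text{ in cases (i) and (iii)},\qquad
X_r:=(f_r\otimes h_\beta,\ g_r)\ \text{ in case (ii)}.
\]
Then $\|X_r\|\le6$. Let $\mathcal J$ be the isometry that changes the sign of the second component. The vector $(AX+\mathcal J\Delta X)_r$ has the first component of $X_{r+1}$ and the second component of $X_r$. We claim that, for every pair of ladders,
\begin{equation}\label{eq.pair}
\ip{X'_{r'}}{(AX+\mathcal J\Delta X)_r}\le24N^{-12}\qquad(0\le r'\le W,\ 0\le r<W).
\end{equation}
The left-hand side is zero unless one of $2r',2r'+1$ lies in $(i'_-,i'_+)$ and one of $2r+1,2r+2$ lies in $(i_-,i_+)$. In that case all four indices lie in the corresponding closed intervals. Multiply~\eqref{eq.precede} by
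\[
N^{\beta'(2r'-i_0')+\beta(2r+2-i_0)}/(b'_{i_0'}b_{i_0}),
\]
and in case (ii) also by $N^{\beta'-\beta}\le1$. The right-hand side is then at most $16N^{-12}$. The left-hand side is that of~\eqref{eq.pair}, except that the vectors at the endpoints have not been replaced by zero. Replacing them changes each of the two inner products by at most $4N^{-12}$. This proves~\eqref{eq.pair}.

\smallskip\noindent{\em Step 2: normalization.}
Since the peak is not sharp, $\|f_r\|\ge1/N$ for some $r\in\{W/2,W/2+1\}$. For these $r$ we have $\pi_W(r)\ge1/(2W)$. Every $f_r$ satisfies $\|f_r\|\le3\kappa\ip{e}{f_r}$. Hence, by Lemma~\ref{lem.avg},
\[
\|\Phi AX\|\ge\sum_r\pi_W(r)\ip{e}{f_r}\ge\frac1{6\kappa WN}\ge N^{-3}.
\]
For the $m$th ladder let $\tilde X_m:=X/\|\Phi AX\|$ and $Z_m:=\Phi A\tilde X_m$. Then $\|Z_m\|=1$, and the entries of $\tilde X_m$ have norm at most $6N^3$.

\smallskip\noindent{\em Step 3: the vectors $Z_m$ satisfy the hypothesis of Lemma~\ref{lem.bessel}.}
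Let $c\ge0$ with $\sum c_m^2=1$, so that $\sum c_m\le\sqrt N$. For an interval $I$ of indices put
\[
\tilde X_I:=\sum_{m\in I}c_m\tilde X_m,\qquad Z_I:=\Phi A\tilde X_I,\qquad E_I:=\Phi\mathcal J\Delta\tilde X_I.
\]
Let $I'$ lie to the right of $I$. The coefficients of $\Phi$ and $A$ are non-negative and $\sum_{J<W}\omega_J\le W\le N$, so~\eqref{eq.pair} gives
\[
\ip{Z_{I'}}{Z_I+E_I}\le N\cdot N^6\cdot W\cdot24N^{-12}\le24N^{-4}.
\]
Lemma~\ref{lem.avg} gives $\|E_I\|\le\ell^{-1}\|Z_I\|+6N^{-8.5}$, and $\|Z_{I'}\|\le\sqrt N$. Therefore
\[
\ip{Z_{I'}}{Z_I}\le\ell^{-1}\|Z_I\|\|Z_{I'}\|+N^{-2},
\]
and so
\[
\|Z_I+Z_{I'}\|^2\le(1+\ell^{-1})\big(\|Z_I\|^2+\|Z_{I'}\|^2\big)+2N^{-2}.
\]
Halve $\{1,\dots,M\}$ repeatedly. This takes at most $\ell$ rounds and at most $N$ splits, so
\[
\Big\|\sum c_mZ_m\Big\|^2\le(1+\ell^{-1})^\ell(1+2/N)\le3.
\]

\smallskip\noindent{\em Step 4: counting.}
In case (i), at least half of $\|Z_m\|^2$ lies in the $f$-components. These belong to a fixed space of dimension at most $nW^2$, so Lemma~\ref{lem.bessel} gives $M\le12nW^2$. Each of these components is a non-negative combination of the $f_r$, so its projection onto $\R e$ retains at least a fraction $1/(3\kappa)$ of its norm. Lemma~\ref{lem.bessel}, with a space of dimension at most $W^2$, gives $M\le108\kappa^2W^2$.

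In case (ii), the first argument applied to the $g$-components gives $M\le12nW^2$.

In case (iii), \eqref{eq.near} and Lemma~\ref{lem.avg} show that the $f$-component $(W-1,0)$ of $Z_m$ has inner product at least $\theta/(12W^{3/2})$ with $e$. Apply Lemma~\ref{lem.bessel} with $\dim V=1$.
\end{proof}

\subsection{Slow iterations.}\label{sec.slow}

Let $S$ be the tail-sum operator $(Ss)_k:=\sum_{j>k}s_j$. Its powers are
\begin{equation}\label{eq.binom}
(S^ts)_k=\sum_{l\ge1}\binom{l-1}{t-1}s_{k+l}.
\end{equation}
We apply it only to sequences that decay geometrically, by Lemma~\ref{lem.decay}. That lemma also gives
\begin{equation}\label{eq.tail}
\sum_{j\ge k}\sigma_j\le\sigma_k+200\kappa^2a_{k+1}\le N\sigma_k.
\end{equation}

\begin{lemma}\label{lem.tail}
For all $k\ge0$,
\begin{equation}\label{eq.key}
-(Sy)_k=Qd_k+P(S^2d)_k.
\end{equation}
If $1\le k'\le N$ and $z'$ is an absolutely convergent non-negative combination of the $d_i$ with $i\ge k'$, then
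\begin{equation}\label{eq.err}
-\ip{z'}{(S^ty)_k}\le N^{2t}\sigma_{k'-1}\|Pz'\|\qquad(k\ge0,\ t\ge1).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq.dyn}, $x_{j+1}=-P(Sd)_j$ and $\sum_{j>k}(u_{j+1}-u_j)=-Qd_k$. This gives~\eqref{eq.key}.

Let $s_j:=\min\{a_j,a_{k'}\}$ and $i\ge k'$. We have $-\ip{d_i}{y_j}\le\|d_i\|a_j$. By~\eqref{eq.normal} we also have $-\ip{d_i}{y_j}\le-\ip{d_i}{y_i}\le\|d_i\|a_{k'}$. Thus $-\ip{d_i}{y_j}\le\|d_i\|s_j$. Lemma~\ref{lem.decay}(ii) gives $(Ss)_j\le(N+100\kappa)s_j\le2Ns_j$, and hence
\[
-\ip{d_i}{(S^ty)_k}\le(2N)^ta_{k'}\|d_i\|.
\]
Now use~\eqref{eq.cone} and $a_{k'}\le\sigma_{k'-1}$.
\end{proof}

\begin{proposition}\label{prop.slow}
The number of slow indices is $\lesssim\kappa\sqrt n+n$, and they form $\lesssim n$ intervals.
\end{proposition}
\begin{proof}
An {\em epoch} is a maximal interval of indices $k<T_0$ on which $\lfloor\log\sigma_k\rfloor$ is constant. We prove two claims.

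\smallskip\noindent{\em Claim 1: the number of epochs that contain a slow index is $\lesssim n$.}

In each such epoch choose a slow index and call it $k+2$. After discarding at most $2R+2$ epochs we may assume $k\ge0$ and $k+2R<T_0$. Associate with $k$ the sequence
\[
z_r:=(S^{2r}d)_k,\qquad r=1,\dots,R.
\]
Let $\mu_t$ be the $k$th term of $S^t$ applied to the sequence $(\|d_j\|)$. By~\eqref{eq.binom}, \eqref{eq.tail}, and~\eqref{eq.cone},
\[
\mu_t\ge\sigma_{k+t},\qquad\mu_2\le N\sigma_{k+2},\qquad\mu_{t+1}\le N\mu_t,\qquad
\frac{\mu_{2r}}{2\kappa}\le\ip{e}{z_r}\le\|Pz_r\|\le\|z_r\|\le\mu_{2r}.
\]
So $(z_r)$ is a ladder. Since $k+2$ is slow, $b_2\le N^{18}b_4$, and so $\min\{v_2,v_3\}\le9$. Also $b_{2R}\le N^3b_{2R-2}$, and so $\max\{v_{2R-2},v_{2R-1}\}\ge-3/2$. By Lemma~\ref{lem.exist}, the ladder has a peak with level in $\mathcal G$.

Keep only every $(6R\ell)$th of the epochs under consideration. If $k<k'$ belong to two of those kept, then $k'$ lies at least $5R\ell+1$ epochs after $k+2R$. Hence $\sigma_{k'}\le N^{-5R}\sigma_{k+2R}$. By~\eqref{eq.key}, $Qz_r+Pz_{r+1}=-(S^{2r+1}y)_k$. So~\eqref{eq.err}, applied with $k'+1$, gives
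\[
\ip{z'_{r'}}{Qz_r+Pz_{r+1}}\le N^{4R}\sigma_{k'}\|Pz'_{r'}\|\le2\kappa N^{-R}\|Pz'_{r'}\|\|Pz_{r+1}\|.
\]
The ladders therefore form a chain. For each level in $\mathcal G$, Lemma~\ref{lem.count}(i) and (ii) show that $\lesssim n$ of the peaks have that level. This proves Claim 1.

\smallskip\noindent{\em Claim 2: for an integer $\tau\ge4R$, the number of epochs of length at least $\tau$ is $\lesssim1+\kappa^2/\tau^2$.}

Repeat the construction with $k$ the first index of the epoch, so that $k+2$ is slow. We have $\sigma_{k+\tau-1}>\sigma_k/2$, and the coefficients in~\eqref{eq.binom} are non-decreasing in $l$. So the terms with $l\ge\tau-1$ contribute at least half of $\mu_t$. For these terms and $t<2R$, passing from $t$ to $t+1$ multiplies the coefficient by $(l-t)/t\ge\tau/(4R)$. Thus
\[
\mu_{t+1}\ge\frac{\tau}{8R}\,\mu_t\qquad(1\le t<2R).
\]
It follows that
\[
\ip{e}{z_r}\ip{e}{z_{r+1}}\ge\frac{\mu_{2r}\mu_{2r+2}}{4\kappa^2}\ge\Big(\frac{\tau}{16R\kappa}\Big)^2\|Qz_r\|^2.
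\]
Next, $\|P(Sd)_j\|=\|x_{j+1}\|\le a_{j+1}$, so Lemma~\ref{lem.decay}(iii) gives $\|P(S^2d)_j\|\le C(\log\kappa)\sigma_{j+1}$. Applying $S^{2r-2}$ yields
\[
\|Pz_r\|\le C(\log\kappa)\mu_{2r-1}\lesssim\frac{\mu_{2r}}{\tau}\le\frac{2\kappa}{\tau}\ip{e}{z_r}.
\]
Hence~\eqref{eq.theta} holds with $\theta=\tau/(C\ell^C\kappa)\ge1/N$. Lemma~\ref{lem.count}(iii), applied to each level in $\mathcal G$, proves Claim 2.

\smallskip
By Claim 1, the epochs of length less than $4R$ contain $\lesssim n$ slow indices in total. By Lemma~\ref{lem.decay}(i) and (ii), every epoch has length $\lesssim\kappa$. So for $\tau\ge4R$ the two claims show that the epochs with length in $[\tau,2\tau)$ have total length
\[
\lesssim\min\{n\tau,\ \kappa^2/\tau\}+\kappa\le2\kappa\sqrt n.
\]
Summing over at most $\ell$ dyadic ranges proves the first assertion. The second follows from Claim 1, because all but the last two indices of an epoch are slow.
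\end{proof}

\subsection{Fast iterations.}\label{sec.fast}

\begin{proposition}\label{prop.fast}
The number of even fast indices is $\lesssim n\min\{n,\kappa^2\}$.
\end{proposition}
\begin{proof}
Call an integer $r\ge1$ {\em good} if $2r$ is a fast index. By Proposition~\ref{prop.slow}, the good integers form $\lesssim n$ maximal intervals, which we call {\em runs}.

\smallskip\noindent{\em Step 1: ladders.}
For good $r$ define
\[
z_r:=d_{2r}+2r\,d_{2r+1}.
\]
By~\eqref{eq.cone}, $\|Pz_r\|\ge\sigma_{2r}/(4\kappa)>0$, and every interval of good integers indexes a ladder. Suppose that $r$ and $r+1$ are good. By~\eqref{eq.key} and~\eqref{eq.binom},
\[
-(Sy)_{2r}-2r(Sy)_{2r+1}=Qz_r+Pz_{r+1}+P\sum_{j\ge2r+4}c_jd_j,
\]
where $c_j=(j-2r-1)+2r(j-2r-2)\le2N(j-2r-3)$. By~\eqref{eq.tail}, the last sum has norm at most $2N^2\sigma_{2r+4}$. If $r'\ge r+3$ is good, then~\eqref{eq.err} gives
\[
\ip{z_{r'}}{Qz_r+Pz_{r+1}}\le2N^3\sigma_{2r+4}\|Pz_{r'}\|\le8\kappa N^{-13}\|Pz_{r'}\|\|Pz_{r+1}\|.
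\]
Thus one of these ladders precedes another whenever the second starts at least two positions after the first ends.

\smallskip\noindent{\em Step 2: labels.}
An {\em item} is a multiple $r$ of $R$ such that $r-1$, $r$, and $r+1$ are good. There are $\lesssim n$ runs, so it suffices to show that there are $\lesssim n\min\{n,\kappa^2\}$ items. Let $I_r$ be the smallest interval with integer endpoints that contains $v_{2r-1}$, $v_{2r}$, and $v_{2r+1}$.

We sort these intervals as in an interval tree. Choose a median $\gamma$ of their left endpoints. The intervals that contain $\gamma$ receive the label $\gamma$ and form the first generation. Recurse separately on the intervals to the left of $\gamma$ and on those to its right. Each side has at most half of the intervals, so there are at most $\ell+1$ generations. From now on keep only the items of the largest generation. Each has an integer label in $I_r$, and items with different labels have disjoint intervals, which are therefore at distance at least $1$.

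List the items in increasing order of $r$. Apply Lemma~\ref{lem.pure} to the ladders $(z_{r-1},z_r,z_{r+1})$, marking $i=2r$ for part (i) and $i=2r+1$ for part (ii). This gives:
\begin{enumerate}[label=(\alph*)]
\item a subsequence with strictly increasing labels has length $\lesssim\min\{n,\kappa^2\}$;
\item a subsequence with strictly decreasing labels has length $\lesssim n$.
\end{enumerate}

\noindent{\em Step 3: repeated labels.}
Let $r$ be an item with label $\gamma$, and let $r^+$ be the next item with that label, if there is one. Suppose $r$ and $r^+$ lie in the same run. One of $v_{2r-1},v_{2r},v_{2r+1}$ is at most $\gamma+1$, and one of $v_{2r^+-1},v_{2r^+},v_{2r^++1}$ is at least $\gamma-1$. Since $r^+-r\ge R$, Lemma~\ref{lem.exist} gives a peak with level in $\gamma+\mathcal G$ in the ladder $(z_{r-1},\dots,z_{r^++1})$. Fix one such peak, and call the item $r$ {\em primal} if this peak is primal. Call all other items {\em dual}, including those that have no peak. We claim:
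\begin{enumerate}[label=(\alph*),start=3]
\item a subsequence of primal items with non-decreasing labels has length $\lesssim\min\{n,\kappa^2\}$;
\item a subsequence of dual items with non-increasing labels has length $\lesssim n$.
\end{enumerate}
In either case delete from the subsequence the last item of each label. By (a) or (b), respectively, the number deleted is within the claimed bound. For each remaining item $r$, the item $r^+$ exists and is no later than the successor of $r$ in the original subsequence. So the intervals $[r,r^+]$ have disjoint interiors, and $\lesssim n$ of them are not contained in a run. Such items occur only in case (d), and we delete them as well.

Every item that is left has a peak. Keep every second one, so that the ladders form a chain by Step 1. Then split the chain into $|\mathcal G|$ classes according to the difference between level and label. In each class the levels are monotone in the same direction as the labels. Lemma~\ref{lem.count}(i) now gives (c), and Lemma~\ref{lem.count}(ii) gives (d).

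\smallskip\noindent{\em Step 4: conclusion.}
By the Erd\H os-Szekeres theorem~\cite{ES}, the length of a finite real sequence is at most the product of the lengths of its longest non-decreasing and longest strictly decreasing subsequences. So (b) and (c) show that there are $\lesssim n\min\{n,\kappa^2\}$ primal items. With the order reversed, (a) and (d) give the same bound for the dual items.
\end{proof}

\section{Intersection of a subspace and a cone.}\label{sec.cones}

For a closed convex cone $K$, let $K^*$ denote its dual cone. When the normals of $B$ make acute angles with each other, there are far fewer fast iterations.

\begin{theorem}\label{thm.selfdual}
In the setting of Theorem~\ref{thm.main}, suppose $B=K$ is a cone with $K^*\subseteq K$. Then
\[
T\le C(\kappa\sqrt n+n)\log^C(n\kappa).
\]
\end{theorem}
\begin{proof}
We keep the setup of Section~\ref{sec.main}. In view of Proposition~\ref{prop.slow}, it suffices to show that there are at most $Cn$ fast indices.

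Every $d_k$ lies in $K^*$, so $\ip{d_i}{d_l}\ge0$. Equivalently, $\ip{d_i}{Pd_l}\ge-\ip{u_{i+1}}{u_{l+1}}$. For $j<i$, \eqref{eq.normal} and~\eqref{eq.dyn} give
\begin{align*}
0\le\ip{d_i}{y_j-y_i}&=-\sum_{l=j+1}^i\ip{d_i}{Pd_l}+\ip{u_{i+1}}{u_{j+1}-u_j-u_{i+1}+u_i}\\
&\le\Big\langle u_{i+1},\ u_i-u_j+\sum_{l=j+1}^iu_l\Big\rangle.
\end{align*}
Hence $\ip{u_{j'}}{u_j}\le2\nu_{j+1}\|u_{j'}\|$ whenever $j'\ge j+2$.

Call $j\le N+1$ a {\em drop} if $\nu_j>0$ and $\nu_{j+1}\le N^{-2}\nu_j$. A drop has $\|u_j\|\ge\nu_j/2$. So the unit vectors $u_j/\|u_j\|$ of the drops of a given parity have pairwise inner products at most $4N^{-2}$. By Lemma~\ref{lem.bessel} there are at most $12n$ drops.

If $k\ge1$ is fast, then Lemma~\ref{lem.decay}(i) gives $0<\sigma_k\le6\kappa\nu_{k-1}$. Therefore
\[
\nu_{k+3}\le\sigma_{k+2}\le N^{-16}\sigma_k\le N^{-8}\nu_{k-1},
\]
and one of $k-1,\dots,k+2$ is a drop. So there are at most $48n+1$ fast indices.
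\end{proof}

Now let $L$ be a linear subspace and $K$ a closed conv cone. Their natural condition measure is
\[
\kappa(L,K):=\inf\{\|x\|:\ x\in L,\ \ball(x,1)\subseteq K\};
\]
compare~\cite{AB,BF}. If $\kappa>\kappa(L,K)$, then~\eqref{eq.slater} holds for {\em every} $w_0$: take $\hat x=tx$ and $\rho=t$ with $t$ large. Moreover, the pairs $(L,K)$ and $(L^\perp,K^*)$ have the same Douglas-Rachford operator~\cite[Prop.~2]{PVZ}. So the bound of Theorem~\ref{thm.main} holds from every starting point whenever $\kappa\ge2$ and
\[
\kappa>\min\{\kappa(L,K),\ \kappa(L^\perp,K^*)\}.
\]
The same is true of Theorem~\ref{thm.selfdual} when $K$ is self-dual. For $K=\R^n_+$ this minimum is the measure $\kappa_L$ of~\eqref{eq.kappaL}, and $\kappa_L\ge\sqrt n$. We obtain the statement conjectured in~\cite{PVZ}.

\begin{corollary}\label{cor.orthant}
Let $L\subseteq\R^n$ be a linear subspace such that $L$ or $L^\perp$ meets $\R^n_{++}$, and let $B=\R^n_+$. Then, from every starting point,
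\[
T\le C\kappa_L\sqrt n\,\log^C(2\kappa_L).
\]
\end{corollary}

\section{Lower bounds.}\label{sec.lower}

In this section $L$ is a linear subspace. We use the notation of~\eqref{eq.dyn} without translating the limit, and write $e^j$ for the $j$th unit vector. In both examples $L$ meets the interior of the cone, so $d_k\ne0$ implies $T>k$.

The first example is a chain of slow oscillations, each of which sets off the next.

\begin{theorem}\label{thm.lower.orthant}
For all $n\ge3$ and $\kappa\ge5\sqrt n$ there are a linear subspace $L\subseteq\R^n$ with $\kappa(L,\R^n_+)<\kappa$ and a point $w_0\in\R^n_{++}$ such that $T\ge\kappa\sqrt n/50$ for $B=\R^n_+$.
\end{theorem}
\begin{proof}
Let $M:=\lfloor n/3\rfloor$, $\tau:=\lfloor\kappa/(5\sqrt n)\rfloor$, and $\gamma:=1/(18\tau^2)$. Let $\Lambda$ be the Laplacian of the path on $M$ vertices, and put
\[
G:=\gamma(I+\Lambda),\qquad H:=\big((G^{-1}-I)/2\big)^{1/2}.
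\]
The eigenvalues of $G$ lie in $[\gamma,5\gamma]$, and $H\one=h\one$ with $h\le3\tau$. Define
\[
L:=\{(\xi,\ H\xi+t\one,\ -H\xi+t\one):\ \xi\in\R^M,\ t\in\R\}\times\R^{n-3M}.
\]
Taking $\xi=\one$, $t=h+1$, and the free coordinates equal to $1$ shows that $\kappa(L,\R^n_+)^2\le53\tau^2M<\kappa^2$. The leading $M\times M$ block of $P$ is $(I+2H^2)^{-1}=G$.

We start from $u_0=2Qe^1$ and a point $x_0\in L$ whose first $M$ coordinates are chosen below. To $x_0$ we add a large multiple of the fixed point whose first $M$ coordinates are zero and whose other coordinates are one. By non-expansiveness, these other coordinates of $w_0$ and of every $x_k-u_k$ are positive. So $d_k$ is supported on the first $M$ coordinates, and we regard it as a vector in $\R^M$. If $\xi_k$ denotes the first $M$ coordinates of $x_k$, then
\begin{equation}\label{eq.reduced}
d_k=\max\{(I-G)d_{k-1}-\xi_k,\ 0\},\qquad\xi_{k+1}=\xi_k+Gd_k,\qquad d_{-1}:=2e^1.
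\end{equation}

Let $t_j:=(j-1)\tau$. Consider a modified recursion in which coordinate $j$ obeys the first equation of~\eqref{eq.reduced} only for $k\ge t_j$, and $d_k^{(j)}:=0$ for $0\le k<t_j$. We prescribe $\xi_0^{(1)}:=-1$ and $\xi_{t_j}^{(j)}:=0$ for $j\ge2$. The second equation then determines $\xi_k^{(j)}$ both forward and backward from $t_j$.

We claim that $d_{t_j}^{(j)}>0$ and that $d_k^{(j)}$ is non-decreasing for $-1\le k\le t_{j+1}$. We use induction on $j$ and omit the superscript $(j)$. Let
\[
g:=G_{jj}\le\frac1{6\tau^2},\qquad s_k:=\gamma\big(d_k^{(j-1)}+d_k^{(j+1)}\big),\qquad p_k:=-\xi_{t_j}+\sum_{l=t_j}^ks_l,
\]
where missing neighbors count as zero. If $j=1$, then $d_{-1}=2\le d_0\le3$. If $j\ge2$, then $s_k=\gamma d_k^{(j-1)}$ is non-decreasing for $k\le t_j$ by induction, and $0<d_{t_j}=s_{t_j-1}\le s_{t_j}$. In both cases $d_{t_j}\le3p_{t_j}$. For $k\ge t_j$,
\[
d_{k+1}=\max\Big\{d_k+s_k+p_k-g\Big(d_k+\sum_{l=t_j}^kd_l\Big),\ 0\Big\}\le d_k+2p_k.
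\]
Since $p_k$ is non-decreasing, $d_l\le3\tau p_k$ for $t_j\le l\le k<t_{j+1}$. For such $k$ the subtracted term is at most $3g\tau(\tau+1)p_k\le p_k$, so $d_{k+1}\ge d_k$. This proves the claim.

For $j\ge2$ and $0\le k<t_j$ we now have $\xi_k=\sum_{l=k}^{t_j-1}s_l\ge s_{k-1}$. So the first equation of~\eqref{eq.reduced} holds at these times as well, and the modified recursion is a true orbit. Also $\xi_0^{(j)}>0$ for $j\ge2$, so the first $M$ coordinates $\xi_0+2(I-G)e^1$ of $w_0$ are positive. Finally, $d_{M\tau}^{(M)}>0$, and hence $T>M\tau\ge\kappa\sqrt n/50$.
\end{proof}

The second example mirrors the product structure in the proof of Proposition~\ref{prop.fast}. Nearby iterations are separated by obtuse angles in $L^\perp$, and distant ones by obtuse angles in $L$.

\begin{theorem}\label{thm.lower.cone}
For all $n\ge12$ and $\kappa\ge4$ there are a linear subspace $L\subseteq\R^n$, a polyhedral cone $K$ with $\kappa(L,K)<\kappa$, and a starting point such that $T\ge n\min\{n,\kappa^2\}/192$ for $B=K$.
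\end{theorem}
\begin{proof}
Let $s:=\lfloor\min\{n/2,\kappa^2/16\}\rfloor$, $m:=n-s-1\ge5$, and $M:=s(m-3)$. Then $M\ge n\min\{n,\kappa^2\}/192$. We first work in $\R^s\oplus\R^m$, with $L=\R^s$. Define
\[
\pi_k:=e^{1+\lfloor k/(m-3)\rfloor}-\frac{\one}{2s}\in\R^s\quad(0\le k<M),\qquad
\xi_k:=e^k+e^{k+1}-\frac{2\cdot\one}{m}\in\R^m\quad(k\ge-1),
\]
where the indices in $\xi_k$ are taken modulo $m$. Then $\|\pi_k\|\le1$, $\|\xi_k\|\le\sqrt2$, $\ip{\one}{\pi_k}=1/2$, and
\begin{equation}\label{eq.signs}
\ip{\pi_i}{\pi_l}<0\ \text{ if }i-l\ge m-3,\qquad
\ip{\xi_i}{\xi_{i-1}}>0,\qquad
\ip{\xi_i}{\xi_l}<0\ \text{ if }2\le i-l\le m-2.
\end{equation}
For small $h>0$ and $\beta:=m-7/2$, put
\[
p_k:=h^{k^2+\beta k}\pi_k,\qquad q_k:=h^{k^2+(\beta+2)k}\xi_k,\qquad
d_k:=p_k+q_k,\qquad y_k:=\sum_{l=0}^kp_l+q_k-q_{k-1}.
\]
We claim that, for small $h$,
\begin{equation}\label{eq.strict}
\ip{d_i}{y_j-y_i}>0\qquad(0\le i,j<M,\ i\ne j).
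\end{equation}
As $h\to0$, each of the sequences $(p_k)$ and $(q_k)$ has strictly decreasing orders of magnitude. Moreover,
\[
\frac{\|q_i\|\|q_{l-2}\|}{\|p_i\|\|p_l\|}\asymp h^{2(i-l)-2m+7}.
\]
This ratio tends to infinity if $i-l\le m-4$, and to zero otherwise. For $j<i$ and $l:=j+1$,
\[
\ip{d_i}{y_j-y_i}=-\ip{p_i}{p_l}-\ip{q_i}{q_{l-2}}+o\big(\|p_i\|\|p_l\|+\|q_i\|\|q_{l-2}\|\big),
\]
and by~\eqref{eq.signs} the dominant term is positive in both cases. For $j>i$ the dominant term is $\ip{q_i}{q_{i-1}}>0$. This proves~\eqref{eq.strict}, and we fix such an $h<1$.

To obtain a cone, append one coordinate to the space and to $L$. For large $t$ let
\[
d_k':=(d_k,\ \eta_k),\qquad y_k':=(y_k,\ t+\eta_0+\dots+\eta_k).
\]
Here $\eta_0,\eta_1,\dots$ are chosen successively as the small roots $\eta_k=O(1/t)$ of the quadratic equations $\ip{d_k'}{y_k'}=0$. For $i\ne j$ and $t$ large,
\[
\ip{d_i'}{y_j'}=\ip{d_i}{y_j-y_i}+O(t^{-2})>0.
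\]
So the cone $K:=\{y:\ip{d_i'}{y}\ge0,\ 0\le i<M\}$ contains every $y_k'$, and $\Pi_K(y_k'-d_k')=y_k'$. By~\eqref{eq.dyn} and induction, the orbit that starts from $w_0=(q_{-1},t)$ has normals $d_0',\dots,d_{M-1}'$. These are non-zero, so $T\ge M$.

Finally, let $x\in L$ equal $4\cdot\one$ on $\R^s$ and zero elsewhere. For $t$ large, $\ip{d_k'}{x}=2h^{k^2+\beta k}>\|d_k'\|$ for all $k$. Hence $\kappa(L,K)<\|x\|=4\sqrt s\le\kappa$.
\end{proof}

Both examples satisfy~\eqref{eq.slater}, by the discussion before Corollary~\ref{cor.orthant}. If $4\le\kappa<5\sqrt n$, then $\kappa\sqrt n\le n\min\{n,\kappa^2\}$. So for all $n\ge12$ and $\kappa\ge4$, one of the two examples needs at least an absolute constant times $\kappa\sqrt n+n\min\{n,\kappa^2\}$ iterations. In particular, no bound on $T$ can depend on $\kappa$ alone.

\section{Final Remarks.}\label{sec.final}

Under Slater's condition, the termination time of the Douglas-Rachford algorithm for an affine subspace and a closed convex set is at most a polynomial in the dimension and the condition measure, and the worst case is now known up to logarithmic factors. We have not tried to optimize the power of the logarithm. We do not know whether any such factor is needed.

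Two hypotheses are essential to our argument. The first is that one of the sets is affine, which is what gives identity~\eqref{eq.key}. The second is that the subspace meets the interior of the other set. It cannot be weakened to a common point of the relative interiors, as two lines in the plane show; see~\cite[Rem.~3.8]{BDNP}. In particular, we give no bound on the time needed to identify the maximum support sets in~\cite[Thm.~5(i)]{PVZ} when neither $L$ nor $L^\perp$ meets $\R^n_{++}$.

\end{document}
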